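# On inferring least rigid NL Lambek grammars in polynomial time from generalized functor-argument data

Claude

*Autonomous unpublished manuscript*

## Abstract

The RGC algorithm of Béchet and Foret identifies the structure language of a rigid non-associative Lambek (NL) grammar from generalized functor-argument structures. Its hypotheses, however, are grammars with variables and unsolved constraints. We give an algorithm whose hypotheses are rigid NL grammars. On a sample of size $n$ with $m$ distinct words, it decides in time $n^{O(m)}$ whether some rigid NL grammar generates the sample. If so, it writes out such a grammar whose structure language is contained in that of every other one. Over each fixed alphabet, rigid NL grammars are therefore learnable in polynomial time by a learner that is proper, consistent and never overgeneralizes. The consistency problem becomes NP-complete if the alphabet may vary, or if words may have two types.

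**Keywords** GRAMMATICAL INFERENCE, NON-ASSOCIATIVE LAMBEK CALCULUS, PROPER LEARNING, TYPE RAISING, COMPUTATIONAL COMPLEXITY

## 1 Introduction and background

We study how to recover a rigid NL grammar from positive structured examples. Béchet and Foret (2005) proved that their algorithm RGC converges to a description of the correct structure language. This description consists of a lexicon with variables and a list of sequents that are treated as valid.

To obtain a Lambek grammar from it, one has to find types that make these sequents derivable. The sequents may be circular. Moreover, a solution may validate further sequents and so enlarge the language.

We show that whenever the constraints can be solved, they can be solved without adding any structure to the language (Theorem 8). We also show that such a solution can be found in polynomial time over a fixed alphabet (Theorem 11). This strengthens the convergence theorem for RGC: every hypothesis can be taken to be a rigid NL grammar, with the least possible language (Theorem 12). Unless P = NP, the polynomial bound needs both rigidity and the fixed alphabet (Theorem 13).

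**Learning.** A learner in the sense of Gold (1967) reads an enumeration of a language and proposes a hypothesis after each example. It learns a class of grammars if, on every enumeration of the language of a grammar in the class, its hypotheses are eventually constant and correct. It is *proper* if its hypotheses belong to the class, and *consistent* if they generate the examples already read. It is *conservative* if it changes its hypothesis only when an example refutes it.

Running time is measured in the total size of the examples read. Consistency matters here, since a learner that may postpone its work can meet a polynomial bound trivially (Pitt (1989)).

**Categorial grammars.** Types are built with $/$ and $\backslash$ from a countably infinite set of primitive types, which contains $S$. The length $\|A\|$ is the number of occurrences of primitive types in $A$. A grammar assigns finitely many types to each word of a finite alphabet. It is *$k$-valued* if no word has more than $k$ types, and *rigid* if it is 1-valued.

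We use NL (Lambek (1961)) with neither product nor empty antecedents. Antecedents are binary trees of types, the axioms are $A\vdash A$, and the rules are cut and

$$
\frac{(\Gamma,B)\vdash C}{\Gamma\vdash C/B}\qquad
\frac{(B,\Gamma)\vdash C}{\Gamma\vdash B\backslash C}\qquad
\frac{\Gamma\vdash B\quad\Delta[C]\vdash A}{\Delta[(C/B,\Gamma)]\vdash A}\qquad
\frac{\Gamma\vdash B\quad\Delta[C]\vdash A}{\Delta[(\Gamma,B\backslash C)]\vdash A}.
$$

The first two rules are invertible.

**Learning categorial grammars.** For classical (AB) grammars, unification yields a rigid grammar with the least structure language containing a sample (Buszkowski and Penn (1990), Kanazawa (1998)). Bonato and Retoré (2001) learn rigid Lambek grammars from natural deduction structures.

Rigid and $k$-valued NL grammars cannot be learned from strings (Béchet and Foret (2003a)), but they can be learned from generalized functor-argument structures (Béchet and Foret (2003b, 2006)). That result asserts the existence of a learner, while RGC is efficient but not proper. We know of no earlier polynomial bound for a consistent proper learner in this setting, and of no earlier proof that least languages exist. For $k$-valued AB grammars, hardness of consistency is due to Costa Florêncio (2001); see also Costa Florêncio and Fernau (2012).

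Several of our tools have precedents. Algebraic invariants of derivability and constructions of common upper bounds come from the study of conjoinability: see Pentus (1994) for free groups, and Foret (2003) for NL and quasigroups. Our construction must in addition control which types do *not* derive the upper bound. Lemma 9 adapts the counting of coincidences of Broder and Shamir (1987), and the generation of quotient graphs by a few identifications as in Puder (2014). Unification modulo a related cancellation law is known to be NP-complete (Anantharaman et al. (2014)).

**Organization of the paper.** Section 2 recalls the structures and sets up an invariant of derivability. Section 3 presents the algorithm, named LRG. Section 4 supplies its last step, the elimination of constraints. Section 5 proves correctness, convergence and the hardness results. Section 6 lists some open points.

## 2 FA structures and reduced types in NL

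### 2.1 FA structures and GAB deductions

To treat both connectives together, we write
$$C|_+B=C/B,\qquad C|_-B=B\backslash C,$$
and $\bar d$ for the sign opposite to $d$. Derivability between types is a preorder. It satisfies *monotonicity*: if $C\vdash C'$ and $B'\vdash B$, then $C|_dB\vdash C'|_dB'$.

An *FA structure* is a word, or has the form $/(F_1,F_2)$ or $\backslash(F_1,F_2)$. A node labelled $/$ has direction $+$, and its *functor* is its left daughter. A node labelled $\backslash$ has direction $-$, and its functor is its right daughter. The other daughter is the *argument*.

A *generalized AB deduction*, or GAB deduction, assigns types to the nodes by the following rule:

> A node of direction $d$ receives $C$ if its functor has a type $C|_dB$ and its argument has a type $A$ such that $A\vdash B$ in NL.

The language $\mathrm{FL}(G)$ consists of the structures having a deduction with types from $G$ at the leaves and $S$ at the root.

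**Theorem 1 (Béchet and Foret (2003b))** *Let $p$ be primitive. Then $\Gamma\vdash p$ is derivable in NL iff the internal nodes of $\Gamma$ can be given directions and types so as to form a GAB deduction of $p$.*

### 2.2 Sequents between two types

**Lemma 2 (Inversion)** *If $p$ is primitive, then $A\vdash p$ iff $A=p$. Furthermore, $A\vdash C|_dB$ iff one of the following holds:*

- *(a) $A=C'|_dB'$, with $C'\vdash C$ and $B\vdash B'$;*
- *(b) $B=C'|_{\bar d}A'$, with $C'\vdash C$ and $A\vdash A'$.*

**Proof:** The first assertion is Theorem 1 for a single leaf. Condition (a) is sufficient by monotonicity. Condition (b) is sufficient by type raising, $A'\vdash C'|_d(C'|_{\bar d}A')$, and monotonicity.

For necessity, take $d=+$, the other case being symmetric. By invertibility, there are a context $\Delta[\ ]$ and a primitive $p$ such that, for all $\Gamma$, we have $\Gamma\vdash C$ iff $\Delta[\Gamma]\vdash p$. Thus $\Delta[(A,B)]$ has a GAB deduction of $p$. Let $C'$ be the type of its node $(A,B)$. Replacing this node by a leaf gives $\Delta[C']\vdash p$, so $C'\vdash C$. The two possible directions of the node give (a) and (b). ■

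Lemma 2 allows us to tabulate, in polynomial time, all derivable sequents between subtypes of a grammar. Hence "$F\in\mathrm{FL}(G)$" is decidable in polynomial time, even if $G$ is written with shared subtypes.

### 2.3 Reduced types

Write $A\cdot B=C$ if $A=C/B$ or $B=A\backslash C$. This is classical application, a partial operation. In a triple $(A,B,C)$ with $A\cdot B=C$, one of $A,B$ is strictly longer than the other two entries. *This longest entry is compound and determines the triple.* In particular, $A\cdot A$ is never defined.

A type is *reduced* if it has no subtype $C|_d(C|_{\bar d}Z)$. For reduced $B$ and $C$, put
$$
\pi_C^d(B)=\begin{cases}Z&\text{if }B=C|_{\bar d}Z,\\ C|_dB&\text{otherwise.}\end{cases}
$$
This type is reduced. Define $\mathrm{red}(p)=p$ for primitive $p$, and
$$\mathrm{red}(C|_dB)=\pi^d_{\mathrm{red}(C)}(\mathrm{red}(B)).$$
The map $\mathrm{red}$ fixes reduced types, does not increase length, and introduces no primitive type.

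**Lemma 3 (Reduction)**

1. *The maps $\pi_C^+$ and $\pi_C^-$ are mutually inverse permutations of the reduced types.*
2. *For reduced types, $A\cdot B=C$ iff $A=\pi_C^+(B)$. Any two of $A,B,C$ thus determine the third.*
3. *If $A\vdash B$, then $\mathrm{red}(A)=\mathrm{red}(B)$.*
4. *If a GAB step leads from a left daughter $A$ and a right daughter $B$ to $C$, then $\mathrm{red}(A)\cdot\mathrm{red}(B)=\mathrm{red}(C)$. This applies in particular when $A\cdot B=C$.*

**Proof:** (1) If $B=C|_{\bar d}Z$ is reduced, then $Z$ is not of the form $C|_dY$, so $\pi_C^{\bar d}\pi_C^d(B)=\pi_C^{\bar d}(Z)=B$. Otherwise $\pi_C^{\bar d}\pi_C^d(B)=\pi_C^{\bar d}(C|_dB)=B$.

(2) If $A=\pi_C^+(B)$, then $B=A\backslash C$ or $A=C/B$. Conversely, $B=A\backslash C$ gives $\pi_C^+(B)=A$ directly. If $A=C/B$ is reduced, then $B$ is not of the form $Z\backslash C$, and again $\pi_C^+(B)=A$.

(3) Use Lemma 2 and induction on the total length of the sequent. The primitive case and case (a) are immediate. In case (b), $C$ and $C'$ have the same reduction $R$. The right-hand side therefore reduces to $\pi_R^d\pi_R^{\bar d}(\mathrm{red}(A'))=\mathrm{red}(A')=\mathrm{red}(A)$.

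(4) In direction $+$, (3) gives $\mathrm{red}(A)=\pi^+_{\mathrm{red}(C)}(\mathrm{red}(B))$. In direction $-$, it gives $\mathrm{red}(B)=\pi^-_{\mathrm{red}(C)}(\mathrm{red}(A))$. Apply (1) and (2). ■

## 3 Algorithm on functor-argument data

A *sample* $D$ is a finite nonempty set of FA structures. It has $n$ nodes in total and contains $m$ distinct words.

### 3.1 Background: the RGC algorithm

RGC gives $S$ to the roots and a fresh variable to each argument node. The functor of a node of type $C$ and direction $d$ gets the type $C|_dy$, where $y$ is a fresh variable that we call a *slot*. The constraint $x\vdash y$ is recorded, where $x$ is the variable of the argument. The types of all occurrences of each word are then unified. If this succeeds, the most general unifier is applied to the lexicon and to the constraints. We write $G_D$ for the resulting lexicon.

We need the usual description of unification as a closure (Paterson and Wegman (1978)). Let $\approx$ be the least equivalence on the nodes of $D$ such that:

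- all roots are equivalent;
- leaves carrying the same word are equivalent;
- the parents of two equivalent functor nodes are equivalent.

The last clause is the decomposition of an equation $C|_dy=C'|_dy'$. A slot is only ever equated with another slot, and only in such a decomposition. When RGC succeeds, two nodes therefore receive the same type iff they are $\approx$-equivalent.

We call these types the *states*. A state is $S$, a variable, or a compound type
$$t=t'|_{d_t}y_t,$$
where $t'$ is a state. The slots $y_t$ are pairwise distinct and are not states. Let $\mathrm{Arg}(t)$ be the nonempty set of states $s$ for which $s\vdash y_t$ is a constraint. There are at most $n$ states and at most $n$ constraints.

The language $\mathrm{FL}(\mathrm{RGC}(D))$ is defined as follows. Words receive their states from $G_D$. A node of direction $d_t$ receives $t'$ if its functor has state $t$ and its argument has a state in $\mathrm{Arg}(t)$. The root must receive $S$. By construction, this language contains $D$.

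**Theorem 4 (Béchet and Foret (2005), Property 2 and Theorem 4)** *Let $G$ be a rigid NL grammar.*

1. *If $D\subseteq\mathrm{FL}(G)$, then $\mathrm{RGC}(D)$ is defined and $\mathrm{FL}(\mathrm{RGC}(D))\subseteq\mathrm{FL}(G)$.*
2. *If $F_1,F_2,\dots$ enumerates $\mathrm{FL}(G)$, then $\mathrm{FL}(\mathrm{RGC}(\{F_1,\dots,F_p\}))=\mathrm{FL}(G)$ for all large $p$.*

### 3.2 An algorithm that returns NL grammars

**Definition.** A *valuation* of $D$ is a map $v$ from the nodes of $D$ to reduced types such that:

- $v$ is constant on $\approx$-classes and equals $S$ at the roots;
- $v(\nu_1)\cdot v(\nu_2)=v(\nu)$ whenever $\nu$ has left daughter $\nu_1$ and right daughter $\nu_2$.

The longer of $v(\nu_1),v(\nu_2)$ need not be at the functor node. This freedom accounts for type raising.

**Property 5** *If $D\subseteq\mathrm{FL}(G)$ for a rigid NL grammar $G$, then $D$ has a valuation.*

**Proof:** Take deductions in $G$ of the structures of $D$. The relation "having the same type" satisfies the three clauses defining $\approx$, so it contains $\approx$. Apply $\mathrm{red}$ to all the types and use Lemma 3(4). ■

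For instance, RGC succeeds on $\{/(a,a)\}$, but this sample has no valuation. No rigid NL grammar generates it.

For a set $E$ of pairs of nodes, let $\equiv_E$ be the least equivalence that contains $E$, relates leaves carrying the same word, and relates two internal nodes whenever their left daughters are related and their right daughters are related. Directions are ignored here. We call its classes *blocks*. Each internal node yields a *triple*, made of the blocks of its left daughter, its right daughter and itself. Equal triples are counted once.

**Algorithm for $\mathrm{LRG}(D)$: least rigid grammar**

1. Compute $\mathrm{RGC}(D)$ and $\approx$. Fail if RGC fails.
2. For each set $E$ of at most $m-1$ pairs such that $\equiv_E$ contains $\approx$, repeat the following for as long as possible. Choose a triple whose first or second entry $e$ is not the block of the roots and has only this one occurrence in the remaining triples. Delete this triple, and call $e$ its *pivot*.
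3. Take the first $E$ for which all triples were deleted. Fail if there is none.
4. Give the blocks $b$ that are not pivots distinct primitive types $u(b)$, with $S$ for the block of the roots. Then treat the triples in reverse order of deletion. For a pivot $e$, put $u(e)=u(r)/u(a)$ if its triple is $(e,a,r)$, and $u(e)=u(a)\backslash u(r)$ if its triple is $(a,e,r)$.
5. For each node $\nu$ in a block $b$, put $v(\nu)=\mathrm{red}(u(b))$.
6. Return $\sigma(G_D)$, where $\sigma$ is the substitution built from $v$ in Section 4.

Step 4 is well defined, because a pivot occurs in no triple deleted after its own.

**Example 1** Let $D$ consist of
$$\backslash(\textit{Ann},\textit{sings}),\quad\backslash(\textit{Ann},\textit{runs}),\quad\backslash(\textit{someone},\textit{sings}),\quad/(\textit{someone},\textit{sings}).$$
Step 2 succeeds when $E$ pairs an occurrence of *Ann* with one of *someone*, and an occurrence of *sings* with one of *runs*. With this choice we obtain:

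| word | state | constraints on its slot | value |
|---|---|---|---|
| *Ann* | $x$ | | $N$ |
| *sings* | $y_1\backslash S$ | $x\vdash y_1$, $\ S/y_3\vdash y_1$ | $N\backslash S$ |
| *runs* | $y_2\backslash S$ | $x\vdash y_2$ | $N\backslash S$ |
| *someone* | $S/y_3$ | $y_1\backslash S\vdash y_3$ | $N$ |

The constraints on $y_1$ and $y_3$ are circular. The last column is not an acceptable grammar: it misses the fourth example and generates $\backslash(\textit{someone},\textit{runs})$. Step 6 produces a rigid NL grammar whose language is exactly $D$.

## 4 From grammars with constraints to NL grammars

In this section, $\mathrm{RGC}(D)$ is defined and $v$ is any valuation of $D$. We regard $v$ as a map on states. By Lemma 3, for a compound state $t=t'|_dy_t$, all members of $\mathrm{Arg}(t)$ have the same value $a_t$, and $v(t)=\pi^d_{v(t')}(a_t)$. Thus
$$v(t)=v(t')|_d\,a_t\qquad\text{or}\qquad a_t=v(t')|_{\bar d}\,v(t).\tag{1}$$

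### 4.1 The substitution

**Raising operators.** For types $P\vdash Q$, define
$$[P,Q]_d(Z)=Q|_d(P|_{\bar d}Z).$$
This operator is monotone in $Z$, and $Z\vdash[P,Q]_d(Z)$. Consequently, inserting more operators into a composition of raising operators yields a type derivable from the original one. We write ${\uparrow_q}$ for $[q,q]_+$, so that ${\uparrow_q}(Z)=q/(Z\backslash q)$.

**Masking $S$.** Choose a primitive type $o$, and a primitive type $q_t$ for each state $t\ne S$. These are to be distinct, different from $S$, and absent from the values of $v$. Put
$$\hat o={\uparrow_o}(o),\qquad S^0=o/(S\backslash\hat o),\qquad S^1=\hat o/(S\backslash\hat o).$$
Then $S\vdash S^1$ and $S^0\vdash S^1$, so $\mathrm{red}(S^0)=S$. Let $N^\circ$ be the result of replacing every $S$ in $N$ by $S^0$. We have $\mathrm{red}(N^\circ)=\mathrm{red}(N)$.

**Definition.** By induction on states, we define types $U_t$ with $v(t)^\circ\vdash U_t$, together with operators $K_t$ and $L_t$.

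- Put $U_S=S^1$.
- For a variable state $t$, put $K_t={\uparrow_{q_t}}$ and $U_t=K_t(v(t)^\circ)$.
- For $t=t'|_dy_t$, put
$$c_t=v(t')^\circ,\qquad P_t={\uparrow_{q_t}}(c_t),\qquad Q_t={\uparrow_{q_t}}(U_{t'}).$$
Since $c_t\vdash U_{t'}$, we have $c_t\vdash P_t\vdash Q_t$. We may therefore put
$$K_t=[P_t,Q_t]_d\circ[c_t,c_t]_d,\qquad L_t=[c_t,P_t]_{\bar d},\qquad U_t=K_t(v(t)^\circ).$$

**Definition.** The substitution $\sigma$ fixes $S$ and sends each variable state $t$ to $U_t$. For a compound state $t$, list $\mathrm{Arg}(t)\setminus\{S\}$ as $s_1,\dots,s_h$, and put
$$
\sigma(y_t)=K_{s_h}\circ\dots\circ K_{s_1}\circ L_t\,(Z_t),\qquad
Z_t=\begin{cases}S^1&\text{if }S\in\mathrm{Arg}(t),\\ a_t^\circ&\text{otherwise.}\end{cases}
$$
In both cases $a_t^\circ\vdash Z_t$, since $S\in\mathrm{Arg}(t)$ implies $a_t=S$.

The definition of $U_t$ does not refer to $\sigma$, so circular constraints cause no difficulty. The operator $K_s$ will let $\sigma(s)$ into a slot. For compound $s$, it does so by asking for the operator $L_s$, which is present only in the slot of $s$.

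### 4.2 The constraints are satisfied

**Lemma 6** *For every state $t$, we have $\sigma(t)\vdash U_t$ and $\mathrm{red}(\sigma(t))=v(t)$. If $t$ is compound and $s\in\mathrm{Arg}(t)$, then $\sigma(s)\vdash\sigma(y_t)$.*

**Proof:** We prove $\sigma(t)\vdash U_t$ by induction. It is clear for $S$ and for variables. Let $t=t'|_dy_t$ and $Y=[c_t,c_t]_d(v(t)^\circ)$, so that $U_t=Q_t|_d(P_t|_{\bar d}Y)$.

The type $c_t|_da_t^\circ$ equals $v(t)^\circ$ in the first case of (1), and equals $Y$ in the second. In both cases it derives $Y$. Hence
$$P_t|_{\bar d}Y\ \vdash\ P_t|_{\bar d}(c_t|_da_t^\circ)=L_t(a_t^\circ)\ \vdash\ \sigma(y_t).$$
Also $\sigma(t')\vdash U_{t'}\vdash Q_t$. Monotonicity gives $\sigma(t)\vdash U_t$.

Since $v(t)^\circ\vdash U_t$ as well, Lemma 3(3) gives $\mathrm{red}(\sigma(t))=v(t)$.

Now let $s\in\mathrm{Arg}(t)$. If $s=S$, then $S\vdash S^1=Z_t\vdash\sigma(y_t)$. Otherwise $\sigma(s)\vdash U_s=K_s(a_t^\circ)\vdash\sigma(y_t)$. ■

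### 4.3 No other constraint is satisfied

**Definition.** The *profile* of a type is given by $\mathrm{pr}(p)=p$ and $\mathrm{pr}(C|_dB)=\mathrm{pr}(C)\,d$. It is a primitive type followed by a string of signs. Put
$$\mathrm{Acc}(B)=\{\mathrm{pr}(A):A\vdash B\}.$$
Let $\mathcal N$ be the set of profiles that begin neither with $S$ nor with any $q_t$.

By Lemma 2, if $A\vdash[P,Q]_d(Z)$, then either $A\vdash Z$, or
$$A=C|_dB\quad\text{with}\quad C\vdash Q\quad\text{and}\quad P|_{\bar d}Z\vdash B.\tag{2}$$
In the latter case we say that $A$ *enters at* this operator. In particular,
$$\mathrm{Acc}([P,Q]_d(Z))\subseteq\mathrm{Acc}(Z)\cup\mathrm{Acc}(Q)\,d.\tag{3}$$

**Lemma 7 (Separation)** *Let $s$ be a state and $t$ a compound state. If $\sigma(s)\vdash\sigma(y_t)$, then $s\in\mathrm{Arg}(t)$.*

**Proof:** We first establish three facts about profiles.

(i) *If $N$ contains neither $o$ nor any $q_r$, then $\mathrm{Acc}(N^\circ)\subseteq\mathcal N$.*

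We use induction on $N$, with Lemma 2. The claim is clear for a primitive type other than $S$. For $A\vdash S^0$, case (b) would require $\hat o\vdash o$, which is false. So $A$ has the form $o/B'$.

Let $N=C|_dB$ and $A\vdash C^\circ|_dB^\circ$. In case (a), apply the induction hypothesis to $C$. In case (b), we have $B^\circ=C'|_{\bar d}A'$ with $A\vdash A'$ and $C'\vdash C^\circ$. If $B$ is compound, then $A'=B_1^\circ$ for a subtype $B_1$ of $B$, and the induction hypothesis applies. Otherwise $B=S$ and $C'=o$. Then $o=\mathrm{red}(C^\circ)=\mathrm{red}(C)$, which is impossible because $o$ does not occur in $C$.

(ii) *For compound $r$, let $\kappa_r$ be the profile $q_r\,{+}\,\bar d_r$. Then $\mathrm{Acc}(L_t(Z_t))\subseteq\mathcal N\cup\{\kappa_t,S\}$, and it contains $S$ only if $S\in\mathrm{Arg}(t)$.*

By (3) and (i), $\mathrm{Acc}(P_t)\subseteq\mathcal N\cup\{q_t{+}\}$. Applying (3) to $\hat o$ and to $S^1=[\hat o,\hat o]_+(S)$ gives $\mathrm{Acc}(S^1)\subseteq\mathcal N\cup\{S\}$. By (i), $\mathrm{Acc}(a_t^\circ)\subseteq\mathcal N$. Now apply (3) to $L_t$.

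(iii) *If $\kappa_r\in\mathrm{Acc}(\sigma(y_t))$, then $r=t$.*

Let $\mathcal O$ be the set of profiles with the following property: if the profile begins with $q_r$ for a compound state $r$, then it begins with $q_r\,{+}\,d_r$. This set contains $\mathcal N$ and $S$, is closed under appending signs, and contains no $\kappa_r$. We claim that, for every state $r$,
$$\mathrm{Acc}(U_r)\subseteq\mathcal O,\qquad\text{and, if }r\neq S,\qquad\mathrm{Acc}(K_r(Z))\subseteq\mathrm{Acc}(Z)\cup\mathcal O\ \text{ for all }Z.$$
For $r=S$, this was seen in (ii). For $r\neq S$, the first inclusion follows from the second and (i). We prove the second by induction, using (3). For a variable $r$, the operator $K_r$ adds at most $q_r{+}$. For compound $r$, it adds at most the profiles in
$$\mathrm{Acc}(c_r)\,d_r\ \cup\ \mathrm{Acc}(U_{r'})\,d_r\ \cup\ \{q_r\,{+}\,d_r\},$$
all of which lie in $\mathcal O$. This proves the claim. With (ii), it gives $\mathrm{Acc}(\sigma(y_t))\subseteq\mathcal O\cup\{\kappa_t\}$, and (iii) follows.

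Now suppose $\sigma(s)\vdash\sigma(y_t)$. The profile of $\sigma(s)$ is $S$ if $s=S$, and $q_s{+}$ if $s$ is a variable. If $s$ is compound, it is one of these profiles followed by at least one more sign. So it lies outside $\mathcal N$ and differs from every $\kappa_r$.

If $\sigma(s)\vdash L_t(Z_t)$, then (ii) gives $s=S\in\mathrm{Arg}(t)$. Otherwise $\sigma(s)$ enters at an operator belonging to $K_r$, for some $r\in\mathrm{Arg}(t)\setminus\{S\}$. It remains to show that $s=r$.

If $r$ is a variable, then (2) gives $\mathrm{pr}(\sigma(s))=q_r{+}$, so $s=r$.

Let $r$ be compound. By (i), entering at $[c_r,c_r]_{d_r}$ would put the profile of $\sigma(s)$ in $\mathcal N$. Hence $\sigma(s)$ enters at $[P_r,Q_r]_{d_r}$. For some $Z$, we then have
$$\sigma(s)=C|_{d_r}B,\qquad C\vdash Q_r,\qquad P_r|_{\bar d_r}Z\vdash B.$$
Clearly $s\ne S$. If $s$ were a variable, then $C=q_s$, and so $q_s=\mathrm{red}(Q_r)=\mathrm{red}(c_r)=v(r')$. This contradicts the choice of $q_s$. Thus $s$ is compound and $B=\sigma(y_s)$. The type $P_r|_{\bar d_r}Z$ has profile $\kappa_r$, so (iii), applied to the slot $y_s$, gives $r=s$. ■

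**Theorem 8 (Exact realization)** *If $\mathrm{RGC}(D)$ is defined and $v$ is a valuation of $D$, then $\sigma(G_D)$ is a rigid NL grammar and*
$$\mathrm{FL}(\sigma(G_D))=\mathrm{FL}(\mathrm{RGC}(D)).$$
*If all values of $v$ have length at most $\lambda$, then the types of $\sigma(G_D)$ have length $O(n^2\lambda)$ and are computable in time polynomial in $n$ and $\lambda$.*

**Proof:** Consider a GAB step with functor $\sigma(t)$ and argument $\sigma(s)$, where $s$ and $t$ are states.

- If $t=S$, there is no such step.
- If $t$ is a variable, the step requires $\sigma(s)\vdash v(t)^\circ\backslash q_t$. Taking reductions gives $v(s)=v(t)\backslash q_t$. This is impossible, since $q_t$ occurs in no value.
- If $t$ is compound, Lemmas 6 and 7 show that the step is possible exactly when its direction is $d_t$ and $s\in\mathrm{Arg}(t)$. Its conclusion is $\sigma(t')$.

By induction, a structure has type $A$ in $\sigma(G_D)$ iff it receives a state $s$ in $\mathrm{RGC}(D)$ with $A=\sigma(s)$. Since $\sigma(s)=S$ only for $s=S$, the languages coincide.

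For the bound, $\|N^\circ\|\le5\|N\|$, and a raising operator uses its argument only once. For compound $t$, the operator $K_t$ adds $\|U_{t'}\|+O(\lambda)$ to the length. By induction, $\|U_t\|=O(n\lambda)$. Therefore $\|\sigma(y_t)\|=O(|\mathrm{Arg}(t)|\,n\lambda)$. A slot occurs at most once in a state, and $\sum_t|\mathrm{Arg}(t)|\le n$. This gives the length bound, and the time bound follows from the explicit definitions. ■

## 5 Properties of algorithm LRG

### 5.1 Correctness and convergence

A valuation may put the longer type on either side of each internal node, which leaves exponentially many choices. The next lemma explains why the much smaller search of step 2 suffices.

**Lemma 9 (Few identifications)** *If $\mathrm{RGC}(D)$ is defined and $D$ has a valuation, then step 3 does not fail.*

**Proof:** Let $w$ be a valuation. Let $\alpha$ be the number of its values, and $\beta$ the number of distinct triples of values at internal nodes. Each such triple is determined by its longest entry, which is a value other than $S$. Hence $\beta\le\alpha-1$.

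List the nodes so that daughters precede their parent. Call a node *new* if it is the first leaf carrying its word, or the first internal node with its ordered pair of daughter values. There are $m+\beta$ new nodes. The first node with any given value is new. The other new nodes therefore number
$$m+\beta-\alpha\le m-1.$$
Let $E$ pair each of them with the first node having the same value.

We claim that $\nu\equiv_E\mu$ iff $w(\nu)=w(\mu)$. Equality of values satisfies the clauses defining $\equiv_E$, which gives one direction. For the other, we show along the list that each node is related to the first node with its value.

- For a new node, this is immediate.
- A leaf that is not new is related to an earlier leaf with the same word.
- An internal node that is not new has the same daughter values as an earlier node. Their daughters are related by induction, so the two nodes are related.

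In the last two cases, apply the induction hypothesis to the earlier node.

Thus $\equiv_E$ contains $\approx$, and its blocks can be identified with the values of $w$. In any nonempty set of triples, take an entry of maximal length. It is the longest entry of every triple of the set in which it occurs. It therefore occurs in just one of them, once, in first or second position, and it is not $S$. So the deletions of step 2 cannot stop while a triple remains. ■

Step 4 could conceivably double the length of a type at each triple. We show that the total growth is polynomial for fixed $m$.

**Lemma 10 (Short types)** *If step 5 is reached, then $v$ is a valuation, and its values have length at most $(2n)^{3m}$.*

**Proof:** Step 4 ensures $u(a)\cdot u(b)=u(r)$ for every triple $(a,b,r)$, and it gives $S$ to the roots. Since $\equiv_E$ contains $\approx$, Lemma 3(4) shows that $v$ is a valuation. It suffices now to bound the lengths of the types $u(b)$.

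For a block $b$, let $\ell(b)$ be the least number of leaves of a subtree rooted at a node of $b$. Thus $1\le\ell(b)\le n$. To a triple $\tau$ with pivot $e$, other daughter entry $a$ and third entry $r$, attach the factor
$$\varphi(\tau)=\max\Bigl(1,\frac{\ell(r)+\ell(a)}{\ell(e)}\Bigr).$$
We have $\|u(e)\|=\|u(r)\|+\|u(a)\|$. By induction along step 4, every type $u(b)$ already defined has length at most $\ell(b)$ times the product of the factors of the triples already treated. Hence
$$\|u(b)\|\le n\prod_\tau\varphi(\tau).\tag{4}$$

For each block $r$ containing no leaf, select a node that attains $\ell(r)$, and call its triple *selected*. At most $m$ blocks contain leaves. There are fewer triples than blocks, since pivots are distinct and differ from the block of the roots. So at most $m-1$ triples are not selected. Each of them has factor at most $2n$.

A selected triple satisfies $\ell(r)\ge\ell(e)+\ell(a)$. With $z=\ell(r)/\ell(e)>1$, its factor is therefore at most $2z-1\le z^2$.

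Draw an edge $e\to r$ for each selected triple. Every block has at most one outgoing edge. It has exactly one incoming edge unless it contains a leaf, in which case it has none. Since $\ell$ increases along edges, the edges form at most $m$ disjoint paths. Along each path, the product of the ratios $z$ telescopes and is at most $n$. The selected triples thus contribute at most $n^{2m}$ to (4). Finally,
$$\|u(b)\|\le n\cdot n^{2m}(2n)^{m-1}\le(2n)^{3m}.\qquad■$$

**Theorem 11 (Least grammar)** *LRG runs in time $n^{O(m)}$, with all types written in full. It succeeds on $D$ iff some rigid NL grammar generates all of $D$. In that case, $\mathrm{LRG}(D)$ is a rigid NL grammar, and*
$$D\subseteq\mathrm{FL}(\mathrm{LRG}(D))=\mathrm{FL}(\mathrm{RGC}(D))\subseteq\mathrm{FL}(G)$$
*for every rigid NL grammar $G$ with $D\subseteq\mathrm{FL}(G)$.*

**Proof:** If such a grammar $G$ exists, then LRG succeeds by Theorem 4(1), Property 5 and Lemma 9. Conversely, suppose that LRG succeeds. By Lemma 10 and Theorem 8, its output is a rigid NL grammar with language $\mathrm{FL}(\mathrm{RGC}(D))\supseteq D$. The last inclusion is Theorem 4(1).

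Step 1 takes polynomial time. Step 2 examines at most $n^{2(m-1)}$ sets of unordered pairs, each in polynomial time. Steps 4 to 6 take time $n^{O(m)}$, by the bounds in the proof of Lemma 10 and in Theorem 8. ■

Given examples $F_1,F_2,\dots$, put $D_p=\{F_1,\dots,F_p\}$ and define
$$
H_1=\mathrm{LRG}(D_1),\qquad
H_{p+1}=\begin{cases}H_p&\text{if }F_{p+1}\in\mathrm{FL}(H_p),\\ \mathrm{LRG}(D_{p+1})&\text{otherwise.}\end{cases}
$$

**Theorem 12 (Proper convergence in polynomial time)** *Let $G$ be a rigid NL grammar over $\Sigma$, and let $F_1,F_2,\dots$ enumerate $\mathrm{FL}(G)$.*

1. *Each $H_p$ is a rigid NL grammar. Its language is the least structure language of a rigid NL grammar that contains $D_p$. In particular,*
$$D_p\subseteq\mathrm{FL}(H_p)\subseteq\mathrm{FL}(H_{p+1})\subseteq\mathrm{FL}(G).$$
2. *There is $p_0$ such that $\mathrm{FL}(H_{p_0})=\mathrm{FL}(G)$ and $H_p=H_{p_0}$ for all $p\ge p_0$. One may take the first stage at which RGC has the correct language.*
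3. *The grammar $H_p$ is computed in time $n^{O(|\Sigma|)}$, where $n$ is the total size of $F_1,\dots,F_p$.*

*Over every fixed alphabet, rigid NL grammars thus have a proper, consistent and conservative learner that runs in polynomial time.*

**Proof:** A least language for $D_p$ that contains $F_{p+1}$ is also least for $D_{p+1}$. With Theorem 11, this gives (1) by induction. It also gives $\mathrm{FL}(H_p)=\mathrm{FL}(\mathrm{RGC}(D_p))$ for all $p$. By Theorem 4(2), this language equals $\mathrm{FL}(G)$ at some stage. No later example then causes a change, which proves (2). Item (3) follows from Theorem 11 and the membership test of Section 2.2. ■

### 5.2 Both restrictions are needed

The *consistency problem* for a class of grammars asks whether a given sample is contained in the structure language of some grammar of the class.

**Theorem 13 (Hardness)** *The consistency problem is NP-complete:*

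1. *for rigid NL grammars when the alphabet is part of the input, even if every structure has at most three leaves;*
2. *for $k$-valued NL grammars over a fixed alphabet of six words, for each $k\ge2$.*

*Unless P = NP, neither setting admits a consistent proper learner running in polynomial time, even if its output may use shared subtypes.*

**Proof of membership in NP and of the last assertion:** For rigid grammars, guess $E$ and perform steps 1 to 3 for this $E$ only. Theorem 11 shows that this is correct. For $k$-valued grammars, first guess an index in $\{1,\dots,k\}$ for each leaf, and then solve the rigid problem over the indexed words.

Given a polynomial learner, run it on the sample within its time bound. Then test whether its output belongs to the class and generates the sample. This decides consistency in polynomial time. ■

**Proof of hardness in (1):** We reduce from positive 1-in-3 satisfiability, which is NP-complete (Schaefer (1978)). An instance is a set of clauses, each a triple of Boolean variables. One asks for an assignment making exactly one variable of each clause true.

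Take two words *yes* and *no*, one word for each variable, and the structure $/(\textit{yes},\textit{no})$. Put $z_1=\textit{yes}$ and $z_2=z_3=\textit{no}$. For each clause $(x_1,x_2,x_3)$, take fresh words $a_i,b_i,f_i,g_i$, with indices modulo 3, and add
$$/(f_i,x_i),\qquad/(f_i,/(a_i,b_i)),\qquad/(g_i,z_i),\qquad/(g_i,\backslash(a_{i+1},b_i)).$$

All functor nodes are leaves. The only words occurring twice as functors are the $f_i$ and $g_i$, always directly under a root of direction $+$. So RGC succeeds, and $\approx$ identifies only the roots and the occurrences of a common word. By Property 5 and Theorem 8, the sample is consistent iff it has a valuation.

Let $v$ be a valuation and put $T=v(\textit{yes})$. Then $v(\textit{no})\ne T$, since $T\cdot T$ is undefined. By Lemma 3(2), each clause satisfies
$$v(a_i)\cdot v(b_i)=v(x_i),\qquad v(a_{i+1})\cdot v(b_i)=v(z_i).\tag{5}$$
Let $\delta(C)$ be 1 if $C=T$, and 0 otherwise. Define $\omega(p)=0$ for primitive $p$, and $\omega(C|_\pm B)=\omega(B)\pm\delta(C)$. Then $A\cdot B=C$ implies $\omega(A)-\omega(B)=\delta(C)$. Summing over (5) gives
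$$\sum_i\delta(v(x_i))=\sum_i\omega(v(a_i))-\sum_i\omega(v(b_i))=\sum_i\delta(v(z_i))=1.$$
So making $x$ true iff $v(x)=T$ solves the instance.

Conversely, take a solution. Give the value $S/S$ to *yes* and the true variables, and the value $S$ to *no* and the false variables. Put $\alpha=\pi^+_{S/S}$ and $\beta=\pi^+_S$. For a clause, put $\xi_i=\pi^+_{v(x_i)}$. Equations (5) then read
$$v(b_i)=\xi_i^{-1}(v(a_i)),\qquad v(a_{i+1})=\pi^+_{v(z_i)}(v(b_i)).$$
Start from $v(a_1)=S$ and use these equations as definitions. Going once around the cycle applies
$$\beta\,\xi_3^{-1}\,\beta\,\xi_2^{-1}\,\alpha\,\xi_1^{-1}.$$
One of the $\xi_i$ is $\alpha$ and the other two are $\beta$. In each of the three cases, this product cancels to the identity. Hence (5) holds. Setting $v(f_i)=\pi_S^+(v(x_i))$ and $v(g_i)=\pi_S^+(v(z_i))$ completes a valuation. ■

**Proof of hardness in (2):** We reduce from 3-SAT. Let the variables be $x_1,\dots,x_N$, and add an unused variable $x_0$. Let clause $j$ have literals $\ell_{j,i}$, with $i$ taken modulo 3. The six words are $e,f,g,a,w,z$. We write $FF'$ for $/(F,F')$, associating to the left, and define the following structures.

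- $X=fe$, $\ Y=ge$ and $A=ae$.
- For a literal $\ell$ on $x_h$, the structure $W_\ell$ is $w$ applied to arguments numbered $0,\dots,N$. Argument $h$ is $X$ if $\ell$ is positive and $Y$ if it is negative. All other arguments are $A$.
- The structure $R_{j,i}$ is $z$ applied to one argument for each place of each clause. It has $W_{\ell_{j,i}}$ at place $(j,i)$, $W_{x_0}$ at place $(j,i+1)$, and $A$ elsewhere.
- $T_0(c)=c$ and $T_{h+1}(c)=\backslash(e,T_h(c))$.

The sample contains $XY$, $W_{x_0}W_{\neg x_0}$ and all the $R_{j,i}$. It also contains $T_h(f),T_h(g)$ for $1\le h\le k-1$, and $T_h(w),T_h(z)$ for $1\le h\le k-2$.

Suppose that a $k$-valued grammar generates the sample. The structure $T_h(c)$ forces a type of $c$ whose profile is $S$ followed by $h$ minus signs. Hence $f$ and $g$ each have at most one type with main connective $/$, and $w$ and $z$ each have at most two.

It follows that $X$ and $Y$ have unique types. Their reductions differ, by Lemma 3(4) applied to $XY$. By Lemma 3(3), no type of $w$ can then serve in deductions of both $W_\ell$ and $W_{\neg\ell}$. So $w$ has exactly two types with main connective $/$. One of them, $w_1$, serves for $W_{x_0}$, and the other serves for $W_{\neg x_0}$. These two structures have unique types $\gamma_1$ and $\gamma_2$. Their reductions differ, because $W_{x_0}W_{\neg x_0}$ is in the sample.

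The literals $\ell$ for which $w_1$ serves in a deduction of $W_\ell$ include no complementary pair. Suppose that clause $j$ contains none of them. Then every $W_{\ell_{j,i}}$ has only the type $\gamma_2$. At place $(j,i)$, the structures $R_{j,i}$ and $R_{j,i-1}$ have arguments of types $\gamma_2$ and $\gamma_1$, so they need different types of $z$. This holds for all three values of $i$, and so requires three types with main connective $/$, a contradiction. The formula is therefore satisfiable.

Conversely, take a satisfying assignment with $x_0$ true. Put $\mathbf 1=S/S$ and $\mathbf 0=S$. Give $e$ the type $S$, give $f$ the type $\mathbf 1/S$, give $g$ the type $\mathbf 0/S$, and give $a$ both of the last two types. Thus $A$ has both types $\mathbf 0$ and $\mathbf 1$.

The first type of $w$ has result $\mathbf 1$ and expects the truth value of $x_h$ as argument $h$. The second has result $\mathbf 0$ and expects the opposite values. Then $W_\ell$ has the truth value of $\ell$ as a type.

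In each clause $j$, choose a true literal $\ell_{j,i}$. Give $R_{j,i-1}$ and $R_{j,i}$ colour 1, and give $R_{j,i+1}$ colour 2. Two structures of the same colour have arguments other than $A$ at a common place only at such a place $(j,i)$, and there both arguments have type $\mathbf 1$. So one type of $z$ for each colour gives the type $S$ to all the $R_{j,i}$.

Finally, add the types $S\backslash S,\ S\backslash(S\backslash S),\dots$ needed for the structures $T_h(c)$. The resulting grammar is $k$-valued and generates the sample. ■

## 6 Conclusion and remarks

The least-language property of rigid AB grammars holds for rigid NL grammars as well. Over a fixed alphabet, a grammar for the least language can be written down in polynomial time. The constraints produced by RGC can thus be removed at every stage of learning, without changing the language and without waiting for more examples.

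The costly part is the search for a valuation, since Theorem 8 is polynomial in the size of the sample and of the valuation, whatever the alphabet. Unless P = NP, Theorem 13 excludes a bound polynomial in both $n$ and $m$. We do not know whether a bound of the form $f(m)\,n^{O(1)}$ is possible for the consistency problem.

The construction uses $O(n)$ primitive types. It also depends on Lemma 2, which fails when empty antecedents or associativity are allowed. Our results do not cover those calculi, or a bounded supply of primitive types.
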